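# Safe Reinforcement Learning in Linear MDPs without a Worst-Case Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must never play an unsafe action explores by moving away from a known safe action. How far it can move depends on that action's safety margin. Existing regret bounds for linear Markov decision processes (MDPs) are inversely proportional to the smallest margin in the state space, so a single state can make them vacuous. We show that only the margins met by the comparator policy matter. Our algorithm, QS-LSVI, commits no safety violation with high probability and has regret $\tilde O(d\sqrt{H^3K}+\sigma\chi dH^2\sqrt K+d^6H^5)$. Here $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes, $\sigma$ the cost noise level, and $\chi$ a given bound on the root mean square of the inverse margin *along the optimal policy*. The cost of the safe action need not be known, and margins may vanish elsewhere. If only a moment of order $\alpha<2$ is bounded, the rate becomes $K^{2/(2+\alpha)}$. We prove matching lower bounds on the safety term for every $\alpha\in(0,2]$, and show that not knowing $\chi$ has an unavoidable price.

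## 1 Introduction

In many applications of reinforcement learning (RL), every action must respect a constraint that is itself being learned. Amani, Thrampoulidis and Yang (2021) formulated this problem for linear MDPs. Their agent knows one safe action at each state and enlarges an estimated safe set around it. Its regret scales with $1/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest gap, over all states and steps, between the threshold and the cost of that action. To our knowledge, all later zero-violation bounds for this model keep this factor.

The factor is restrictive in large state spaces. A braking maneuver is very safe in most traffic situations and barely safe in a few. If margins vary continuously, then $\Delta_{\min}$ can be zero although the optimal policy rarely comes near such situations.

In this paper, we replace the worst-case margin by an average along the comparator's trajectory, and we determine which average is the right one. We also obtain the optimal dependence on $d$ and $H$ in the terms that grow with $K$. The table omits logarithmic factors, and one can always take $\chi\le1/\Delta_{\min}$.

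| | Regret | Cost of the safe action |
|---|---|---|
| Amani et al. (2021) | $d^{3/2}H^3\sqrt K/\Delta_{\min}$ | known |
| Roknilamouki et al. (2025) | $d^{3/2}H^2\sqrt K+(1+\sigma)dH^2\sqrt K/\Delta_{\min}$ | known |
| Corollary 1 | $d\sqrt{H^3K}+\sigma\chi dH^2\sqrt K+d^6H^5$ | unknown |
| Lower bound (Corollary 2) | $\sigma\chi dH^2\sqrt K$ | known |

Two devices make this possible: 1) a safety bonus that is quadratic in the cost uncertainty and does not involve the margin; and 2) a discount at states with small margins, which gives the value estimates a fixed target even though the safe sets keep changing. See Sections 2 and 3.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The symbol $[x]_{[0,H]}$ denotes clipping, and $[x]_+=\max\{x,0\}$. We set $1/0=\infty$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of the logarithm $\iota$ defined in Section 2.

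### 1.1 Problem formulation

**Finite-horizon Markov decision process.** The MDP has states $\mathcal S$, actions $\mathcal A$ and horizon $H$. Its transitions $\mathbb P_h$, mean rewards $r_h\in[0,1]$ and mean costs $c_h\in[0,1]$ are unknown. Episode $k\in[K]$ starts at a state $s_1^k\in\mathcal S_1\subseteq\mathcal S$, which may be chosen adaptively. After playing $a_h^k$ at $s_h^k$, the agent observes a reward $r_h^k$, a noisy cost $z_h^k$ and the next state. We write $\mathbb P_hf$ and $\mathbb V_hf$ for the mean and variance of $f(s')$ under $\mathbb P_h(\cdot\mid s,a)$.

**Safety constraint.** Action $a$ is safe at $(s,h)$ if $c_h(s,a)\le\tau$, for a known $\tau\in[0,1]$. The set $\Pi^{\rm safe}$ consists of the policies $\pi:\mathcal S\times[H]\to\mathcal A$ that choose only safe actions.

**Goal.** Let $V_h^\pi$ be the value function of $\pi$, and let $\pi_*$ be optimal in $\Pi^{\rm safe}$. The agent must choose $\pi_1,\dots,\pi_K\in\Pi^{\rm safe}$ with high probability. Its regret against a comparator $\pi$ is
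$$R_k(\pi)=\sum_{j\le k}\big(V_1^\pi(s_1^j)-V_1^{\pi_j}(s_1^j)\big),\qquad R_K:=R_K(\pi_*).$$

**Linear function approximation.** We use the model of Jin et al. (2020).

**Assumption 1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, we have $\mathbb P_h(\cdot\mid s,a)=\langle\mu_h^*(\cdot),\phi(s,a)\rangle$, $r_h=\langle\theta_h^*,\phi\rangle$ and $c_h=\langle\gamma_h^*,\phi\rangle$.

### 1.2 Related works

**Safe RL with instantaneous constraints.** Roknilamouki et al. (2025) found a gap in the covering argument of Amani et al. (2021) and repaired it. Their bound is the best we know for this model. Shi et al. (2023) treat linear mixture MDPs with unsafe states, again with a worst-case margin, and prove a lower bound $\tilde\Omega(\max\{dH\sqrt K,H/\Delta^2\})$. Wei et al. (2024) and Zuo et al. (2026) need no safe action, but allow violations.

**Safe bandits and episode-wise constraints.** Shrinking an action toward a safe one is a technique of Pacchiano et al. (2021) and Amani et al. (2021), and we use it too. Pacchiano et al. (2024) give a bandit lower bound of order $\max\{d\sqrt K,1/\Delta^2\}$. For constraints on the total expected cost, Stradi et al. (2025) show that $\sqrt K$ divided by the Slater margin is unavoidable. Zuo and Stradi (2026) replace the baseline's margin by the Slater margin in the leading term. In these results the margin is one number for the whole problem.

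**Techniques from unconstrained learning.** The rate $d\sqrt{H^3K}$ is due to He et al. (2023) and Agarwal et al. (2023), and it is optimal (Zhou et al., 2021). From He et al. we take monotone value estimates, rare switching, and the split of a regression target into a fixed function and a small remainder. Variance weights and uncertainty weights come from Zhou et al. (2021) and Zhou and Gu (2022). Three further ideas have precedents in other settings: quadratic bonuses (Luo et al., 2021), contraction of uncertain states (Cassel and Rosenberg, 2024), and cancellation by negative regret terms (Agarwal et al., 2017). Lattimore (2015) studied trade-offs between regrets against different comparators.

## 2 Quadratic-Bonus Safe Least-Squares Value Iteration

This section presents QS-LSVI, which is summarized in Algorithm 1. It starts from the following information.

**Assumption 2 (Non-empty safe sets).** Every state $s$ has a known action $a_0(s)$ that is safe at all steps.

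We call $\Delta_h(s)=\tau-c_h(s,a_0(s))\ge0$ the *margin*. Amani et al. require it to be known and positive, and we require neither.

**Notations.** Set
$$\Gamma=\frac{10dHK(1+\sigma^{-2})}{\delta},\quad \iota=\log\Gamma,\quad D=110d^3H\iota^2,\quad \beta_1=50\sqrt{d\iota},\quad\beta_2=5\sqrt{DH}.$$
An overline denotes entrywise rounding to the grid $\mathbb G=\Gamma^{-2}\mathbb Z\cap[-\Gamma^2,\Gamma^2]$. Rounding makes the class of value functions finite, so we need no covering argument for safe sets. With $\phi_h^j=\phi(s_h^j,a_h^j)$ and weights $v_h^j\ge H$ defined below, let
$$\Lambda_h^k=I+\sigma^{-2}\sum_{j<k}\phi_h^j(\phi_h^j)^\top,\qquad \Sigma_h^k=H^{-2}I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top/v_h^j.$$
For a target $Y(r,s')$, define
$$\hat\gamma_h^k=\sigma^{-2}(\Lambda_h^k)^{-1}\sum_{j<k}\phi_h^jz_h^j,\qquad \hat w_h^k[Y]=(\Sigma_h^k)^{-1}\sum_{j<k}\phi_h^j\,Y(r_h^j,s_{h+1}^j)/v_h^j,$$
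and $\hat{\mathbb E}[Y](s,a)=\langle\overline{\hat w_h^k[Y]},\phi(s,a)\rangle$.

> **Algorithm 1: QS-LSVI**
>
> **Input:** a margin scale $\varepsilon>0$, and $\delta,\sigma,\tau,K$.
>
> Set $V_h^0\equiv H$ for $h\le H$, and $V_{H+1}^k=G_{H+1}^k\equiv0$. For $k=1,\dots,K$:
>
> 1. Call $k$ a *planning episode* if $k=1$, or if some $\det\Lambda_h^k$ or $\det\Sigma_h^k$ has more than doubled since the last planning episode.
> 2. In a planning episode, compute (1)–(6) for $h=H,\dots,1$. Otherwise keep all functions from episode $k-1$.
> 3. For $h=1,\dots,H$, play $a_h^k=\pi_k(s_h^k,h)$ and record the weight $v_h^k=v_h^k(s_h^k,a_h^k)$.

### 2.1 Overview

All objects below carry indices $(k,h)$, which we often drop. The two confidence widths and the upper cost estimate are
$$u=8\sqrt{d\iota}\,\|\phi\|_{\overline\Lambda^{-1}},\qquad n=2\|\phi\|_{\overline\Sigma^{-1}},\qquad c^+=\langle\overline{\hat\gamma},\phi\rangle+u/2. \tag{1}$$
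The estimated safe set is
$$\mathcal A_h^k(s)=\{a:c^+(s,a)\le\tau\}\cup\{a_0(s)\}.\tag{2}$$
Appendix A.1 defines an event $\mathcal E$ of probability at least $1-\delta$, on which this set can be trusted.

**Proposition 1.** *On $\mathcal E$, we have $c_h\le c^+\le c_h+u$ in every episode. Hence all actions in $\mathcal A_h^k(s)$ are safe.*

The policy maximizes an optimistic value plus a quadratic bonus:
$$Q=\big[\hat{\mathbb E}[r+V_{h+1}^k]+\beta_1n\big]_{[0,H]},\qquad b=\frac{Hu^2}{\varepsilon^2},\qquad \pi_k(s,h)\in\operatorname*{argmax}_{a\in\mathcal A_h^k(s)}(Q+b)(s,a).\tag{3}$$
Ties are broken by a fixed rule, and we treat this maximization as an oracle. Earlier bonuses grow like $Hu/\Delta_h(s)$, so a state with a tiny margin can look attractive throughout the run. Our bonus is at most $H$ once $u\le\varepsilon$, and then decays quadratically, whatever the margin.

Next, with $a=\pi_k(s,h)$ and $\hat\Delta(s)=\tau-(c^+-u)(s,a_0(s))$, we discount the value of each state:
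$$M(s)=\min\{H,(Q+b)(s,a)\},\quad \hat p(s)=\frac{\varepsilon^2}{2\max\{\varepsilon,\hat\Delta(s)\}^2},\quad e=\hat pM,\quad V_h^k=\min\{V_h^{k-1},M-e\}.\tag{4}$$
Put $\tilde b=\min\{H,b\}$. The following function $G_h^k$ will bound the error of $V_h^k$:
$$g=\big[\hat{\mathbb E}[G_{h+1}^k]+\beta_2n\big]_{[0,H]},\qquad G_h^k(s)=\min\{H,\ (g+2\beta_1n+2\tilde b)(s,a)+12e(s)\}.\tag{5}$$
Finally, the regression weights are
$$\hat{\mathbb V}=\Big[H\hat{\mathbb E}\big[(V_{h+1}^k)^2/H\big]-\big[\hat{\mathbb E}[V_{h+1}^k]\big]_{[0,H]}^2\Big]_+,\qquad v=H+\hat{\mathbb V}+DH(g+\beta_2n).\tag{6}$$

## 3 Theoretical guarantees of QS-LSVI

The remaining assumptions are those of Amani et al., except that rewards may be random. We assume throughout that all policies and value functions are measurable.

**Assumption 3 (Noise).** Given the history through $(s_h^k,a_h^k)$, the reward $r_h^k\in[0,1]$ has mean $r_h(s_h^k,a_h^k)$, and $z_h^k-c_h(s_h^k,a_h^k)$ is centered and $\sigma$-subGaussian with $\sigma>0$. The reward, cost and next state may be mutually dependent.

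**Assumption 4 (Boundedness).** We have $\|\phi\|_2\le1$. The vectors $\theta_h^*$, $\gamma_h^*$ and $\int f\,d\mu_h^*$, for $|f|\le1$, have norm at most $\sqrt d$. Each set $\mathcal D(s)=\{\phi(s,a):a\in\mathcal A\}$ is compact.

**Assumption 5 (Star convex sets).** Each $\mathcal D(s)$ contains the segment from $\phi(s,a_0(s))$ to any of its points.

We measure the exposure of a policy to small margins by
$$\Psi_\varepsilon^\pi(s)=\mathbb E_\pi\Big[\min\Big\{1,\sum_{h=1}^H\frac{\varepsilon^2}{\Delta_h(s_h)^2}\Big\}\ \Big|\ s_1=s\Big].$$

**Theorem 1 (Regret of QS-LSVI).** *Under Assumptions 1–5, fix $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\pi_k$ are safe and, simultaneously for all $k\le K$ and $\pi\in\Pi^{\rm safe}$,*
$$R_k(\pi)\le C\Big(d\iota\sqrt{H^3K}+d^6H^5\iota^5+\frac{\sigma^2d^2H^2\iota^2}{\varepsilon^2}\Big)+H\sum_{j\le k}\Psi_\varepsilon^\pi(s_1^j).\tag{7}$$

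Margins at states that $\pi$ does not visit play no role, even if the agent visits those states. To obtain rates, define
$$\chi_\alpha=\sup_{s\in\mathcal S_1}\Big(\mathbb E_{\pi_*}\Big[\Big(\frac1H\sum_{h=1}^H\Delta_h(s_h)^{-2}\Big)^{\alpha/2}\ \Big|\ s_1=s\Big]\Big)^{1/\alpha}\ \le\ \frac1{\Delta_{\min}}.$$

**Corollary 1.** *Choose $\alpha\in(0,2]$ and $\chi>0$. Set $\eta=\sigma^2d^2H^2\chi^2/K$ and $\varepsilon^2=\eta^{2/(2+\alpha)}/(H\chi^2)$. With probability at least $1-\delta$,*
$$R_K=\tilde O\Big(d\sqrt{H^3K}+d^6H^5+\big(1+(\chi_\alpha/\chi)^\alpha\big)\,H(\sigma\chi dH)^{\frac{2\alpha}{2+\alpha}}K^{\frac2{2+\alpha}}\Big).$$
*For $\alpha=2$, the last term is $\sigma dH^2\sqrt K\,(\chi+\chi_2^2/\chi)$.*

Taking $\alpha=2$ and $\chi\ge\chi_2$ gives the bound in the table. Taking $\chi=1$ needs no information on margins and gives a safety term $\tilde O(\sigma\chi_2^2dH^2\sqrt K)$. Safety holds for every choice of $\varepsilon$.

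The gain can be polynomial in $K$. Suppose $\pi_*$ meets margins of size $K^{-1/2}$ with probability $1/K$, and all other margins are constant. Then $\chi_2=O(1)$ and our regret grows as $\sqrt K$, while both earlier bounds are linear in $K$.

Moreover, fix any instance with one initial state and positive margins. Dominated convergence gives $\Psi_\varepsilon^{\pi_*}\to0$ as $\varepsilon\to0$. So $\varepsilon=K^{-1/4}$ yields $R_K=o(K)$ even if $\Delta_{\min}=0$.

For small $K$, Appendix A.7 gives a variant in which $\iota\sqrt{d^3H^4K}$ replaces the first two terms of (7). Up to logarithms, that variant is never worse than the bound of Roknilamouki et al.

### 3.1 Proof sketch of Theorem 1

The variance analysis of He et al. relies on estimates that converge to the fixed function $V^*$. Here they need not converge to $V^*$, because some safe actions may never be certified. We use instead the optimal value of a problem that terminates at $(s,h)$ with probability
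$$p_h(s)=\varepsilon^2/\max\{\varepsilon,\Delta_h(s)\}^2.$$
That is, we set $W_{H+1}=0$ and
$$q_h=r_h+\mathbb P_hW_{h+1},\qquad W_h(s)=(1-p_h(s))\max_{a:\,c_h(s,a)\le\tau}q_h(s,a).$$
These functions do not depend on the data. Also, $q_h\in[0,H]$ is linear in $\phi$.

**Lemma 1.** *For every $\pi\in\Pi^{\rm safe}$, we have $W_1\ge V_1^\pi-H\Psi_\varepsilon^\pi$.*

Moving a safe action into the estimated safe set loses at most a fraction $u/\Delta\le\varepsilon^2/(2\Delta^2)+u^2/(2\varepsilon^2)$ of its value. The termination in $W$ pays for the first summand, and the bonus pays for the second. This is the main step in the next lemma.

**Lemma 2 (Optimism for the terminated problem).** *On $\mathcal E$, for all $k,h,s$ and $a=\pi_k(s,h)$,*
$$W_h(s)\le V_h^k(s)\le W_h(s)+G_h^k(s),\tag{8}$$
$$V_h^k(s)\le\big(r_h+\mathbb P_hV_{h+1}^k+2\beta_1n+\tilde b\big)(s,a)-e(s).\tag{9}$$

Let $\mathbb E_j$ denote expectation over episode $j$, given the past and $s_1^j$. For a fixed $k\le K$, write $\mathsf S(f)=\sum_{j\le k}\sum_h\mathbb E_j[f_h^j(s_h^j,a_h^j)]$.

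**Lemma 3 (Sums of widths).** *On $\mathcal E$, we have $\mathsf S(\tilde b)\le12dH^2\iota\,(1+171\sigma^2d\iota/\varepsilon^2)$ and*
$$2\beta_1\mathsf S(n)\le C\big(d\iota\sqrt{H^3K}+d^6H^5\iota^5\big)+\mathsf S(\tilde b)+\mathsf S(e).$$

The term $\mathsf S(e)$ measures the agent's own exposure to small margins, and it can be linear in $K$. It cancels against the negative term in (9), because the real process never terminates early. Complete proofs are in Appendix A.

## 4 Extension to randomized policy selection

Amani et al. also consider randomized policies, which must satisfy $\mathbb E_{a\sim\pi(s,h)}c_h(s,a)\le\tau$ at each $(s,h)$. This setting does not need star convexity.

**Theorem 2.** *Under Assumptions 1–4, Theorem 1 and Corollary 1 hold for randomized policies and comparators, with $\sigma^2$ replaced by $\sigma^2+1/4$.*

*Proof.* Run Algorithm 1 with distributions $\vartheta$ over $\mathcal A$ as actions and with features $\mathbb E_{a\sim\vartheta}\phi(s,a)$. The new feature set is the convex hull of $\mathcal D(s)$, which is compact and star convex. Given $\vartheta$, the transition law and both means are linear in the new feature, and the reward lies in $[0,1]$. The cost noise gains a centered term whose range has length at most one. By Hoeffding's lemma, the total noise is $\sqrt{\sigma^2+1/4}$-subGaussian. So Assumptions 1–5 hold for the new problem. ∎

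## 5 Lower bounds

We call an algorithm *safe on a class* if, on each instance of the class, $\pi_1,\dots,\pi_K\in\Pi^{\rm safe}$ with probability at least $7/8$. Let $\pi_0$ be the policy that always plays $a_0$. In this section $d\ge12$ and $H\ge3$, the initial state is fixed, and the cost noise is $\mathcal N(0,\sigma^2)$. The algorithm may know the transitions, the rewards and the margins. Proofs are in Appendix B.

**Theorem 3 (Trade-off between comparators).** *For all $\varepsilon>0$, $\Delta\in(0,1/2]$ and $\rho\in(0,1]$, there is a family of instances satisfying Assumptions 1–5 with the following properties.*

1. *All margins are $1/2$, except at one state where they are $\Delta$. Policy $\pi_0$ never visits that state, and $\pi_*$ visits it with probability $\rho$.*
2. *For every algorithm safe on the family, there is an instance on which, with probability at least $1/8$, all $\pi_k$ are safe and*
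$$\max_{k\le K}R_k(\pi_0)\ge2^{-16}\frac{\sigma^2d^2H^2}{\varepsilon^2}\qquad\text{or}\qquad R_K\ge2^{-6}HK\rho\min\Big\{1,\frac{H\varepsilon^2}{\Delta^2}\Big\}.$$

The two alternatives mirror the last two terms of (7). Balancing them gives the minimax rates.

**Corollary 2.** *Let $\alpha\in(0,2]$, $\chi\ge2^{1+1/\alpha}$ and $K\ge\sigma^2d^2H^2\chi^2$. Every algorithm safe on the class $\{\chi_\alpha\le\chi\}$ has, on some instance of that class and with probability at least $1/8$,*
$$R_K\ge2^{-16}H(\sigma\chi dH)^{\frac{2\alpha}{2+\alpha}}K^{\frac2{2+\alpha}}.$$
*For $\alpha=2$, the same bound holds on the smaller class $\{\Delta_{\min}\ge1/\chi\}$.*

Thus the safety term of Corollary 1 is optimal in $d,H,K,\sigma$ and $\chi$, up to logarithms. The second moment is the exact threshold: bounding a lower moment does not give $\sqrt K$ regret, and bounding a higher one does not improve the rate. The term $d\sqrt{H^3K}$ is needed for large $K$ even without a constraint (Zhou et al., 2021).

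Finally, the tuning cannot be avoided.

**Proposition 2 (Price of adaptation).** *Let $\Delta,y\in(0,1/2]$ and $K\ge\sigma^2H/(y\Delta)^2$. There are two instances, with $\chi_2=2$ and $\chi_2\le1/\Delta$ respectively, such that any algorithm safe on both satisfies one of the following with probability at least $1/4$:*

- *$R_K\ge2^{-8}\sigma^2H^2/(y\Delta^2)$ on the first instance;*
- *$R_K\ge2^{-6}yHK$ on the second instance.*

Fix $d,H,\sigma$, and let $\Delta=K^{-\kappa}$ with $0<\kappa<1/4$. Choose $y$ so that the first alternative is just excluded. Then regret $\tilde O(\sqrt K)$ on all instances with $\chi_2=2$ forces regret $\tilde\Omega(\sqrt K/\Delta^2)$ on an instance with $\chi_2\le1/\Delta$. So the square in our untuned bound is necessary.

## 6 Conclusion

We showed that the price of safety in a linear MDP is set by the margins along the comparator's trajectory. For every moment condition of order $\alpha\in(0,2]$, QS-LSVI pays the optimal price up to logarithms. We did not optimize the additive term $d^6H^5$. Proposition 2 is sharp in $K$ and the margin, but we do not know the exact price of adaptation in $d$ and $H$.

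## A QS-LSVI proofs

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). Let $x_j$ be predictable vectors and $A_k=\lambda_0I+\sum_{j<k}x_jx_j^\top$.

**(F1)** Suppose $y_j=\langle w,x_j\rangle$ plus conditionally centered $1$-subGaussian noise. With probability at least $1-\delta'$, for all $k$,
$$\Big\|A_k^{-1}\sum_{j<k}x_jy_j-w\Big\|_{A_k}\le\sqrt{2\log(1/\delta')+\log(\det A_k/\det A_1)}+\sqrt{\lambda_0}\,\|w\|_2.$$

**(F2)** $\sum_{j\le K}\min\{1,\|x_j\|^2_{A_j^{-1}}\}\le2\log(\det A_{K+1}/\det A_1)$.

### A.1 The event $\mathcal E$

**Rounding and switching.** Note that $\iota>2$ and $\beta_1\le\beta_2$. Every Gram matrix $A$ satisfies $H^{-2}I\preceq A\preceq\Gamma I$. The grid has spacing $\Gamma^{-2}$, so
$$\tfrac34A\preceq\overline A\preceq\tfrac54A,\qquad \|\overline x-x\|_A\le\tfrac12\quad\text{whenever }\|x\|_2\le\Gamma^2/2.\tag{10}$$
The second bound applies to every $\hat w[Y]$ with $|Y|\le2H$, since its norm is at most $2H^2K$.

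Each of the $2H$ determinants grows by a factor of at most $\Gamma^d$ during the run. Hence there are at most $1+2dH\iota/\log2\le4dH\iota$ planning episodes.

Let $\ell\le k$ be the latest planning episode. Then $A^\ell\preceq A^k$ and $\det A^k\le2\det A^\ell$, so $A^k\preceq2A^\ell$. With (10), this gives
$$\|\phi\|_{(\Sigma_h^k)^{-1}}\le\|\phi\|_{(\Sigma_h^\ell)^{-1}}\le n_h^k\le4\|\phi\|_{(\Sigma_h^k)^{-1}},\qquad (u_h^k)^2\le171d\iota\,\|\phi\|^2_{(\Lambda_h^k)^{-1}}.\tag{11}$$
By (6), we therefore always have
$$v_h^k\ge DH\beta_2\|\phi_h^k\|_{(\Sigma_h^k)^{-1}}.\tag{12}$$

**A finite class.** The functions $M-e$ and $G_h^k$ are determined by two rounded matrices and three rounded vectors. Since $|\mathbb G|\le\Gamma^5$, each function has at most $\exp(25d^2\iota)$ possible values.

Let $\mathcal F$ consist of the zero function, all possible functions $G$, and all minima of at most $4dH\iota$ possible functions $M-e$. This is a deterministic class of $[0,H]$-valued functions. It contains all $V_h^k$ and $G_h^k$ with $k\ge1$, and $|\mathcal F|\le3\exp(100d^3H\iota^2)$.

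**Concentration.** Consider a target $Y$ of the form $f(s')$ or $r+f(s')$. Its conditional mean is $\langle w[Y],\phi\rangle$ for some vector $w[Y]$. Let $\Upsilon_k[Y]$ be the maximum over $j<k$ of the conditional variance of $Y(r_h^j,s_{h+1}^j)$ divided by $v_h^j$, with $\Upsilon_1=0$.

**Lemma 4.** *Fix $h$, $\lambda\in(0,D]$, and a deterministic target with $|Y|\le H$ and $\|w[Y]\|_2\le H\sqrt d$. With probability at least $1-\delta'$, for all $k\le K$,*
$$\|\hat w_h^k[Y]-w[Y]\|_{\Sigma_h^k}\le\sqrt d+8\lambda\Upsilon_k[Y]+\frac{2(5d\iota+\log(1/\delta'))}{\lambda}.$$

*Proof.* Drop $h$, and let $\tilde Y_j$ be the centered target in episode $j$. For $x\in\mathbb G^d$, put
$$X_j=\mathbf 1\{\|x\|_{\Sigma^j}\le2\}\,\langle x,\phi^j\rangle\,\tilde Y_j/v^j.$$
By (12), $|\lambda X_j|\le4/\beta_2\le1$. Let $\varsigma_j^2$ be the conditional variance of $X_j$. Since $\exp(t)\le1+t+t^2$ for $t\le1$, the process $\exp(\lambda\sum X_j-\lambda^2\sum\varsigma_j^2)$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-\delta'$, for all $x\in\mathbb G^d$ and all $k$,
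$$\sum_{j<k}X_j\le\lambda\sum_{j<k}\varsigma_j^2+\frac{5d\iota+\log(1/\delta')}\lambda.$$

Let $\xi=\sum_{j<k}\phi^j\tilde Y_j/v^j$, which we may assume is nonzero. Take $x$ to be the rounding of $(\Sigma^k)^{-1}\xi/\|\xi\|_{(\Sigma^k)^{-1}}$, a vector of Euclidean norm at most $H$. By (10), $\|x\|_{\Sigma^k}\le2$ and $\langle x,\xi\rangle\ge\frac12\|\xi\|_{(\Sigma^k)^{-1}}$. So all indicators with $j<k$ equal one, $\sum_{j<k}X_j=\langle x,\xi\rangle$, and $\sum_{j<k}\varsigma_j^2\le4\Upsilon_k$.

Finally, $\Sigma^k(\hat w-w)=\xi-H^{-2}w$ and $\|H^{-2}w\|_{(\Sigma^k)^{-1}}\le\sqrt d$. ∎

Write $\mathrm{err}[Y]$ for the left side of Lemma 4. The event $\mathcal E$ is the intersection of the following four events, where the first three range over all $h$ and $k$. Each fails with probability at most $\delta/4$.

**(E1)** $\|\hat\gamma_h^k-\gamma_h^*\|_{\Lambda_h^k}\le\sqrt{3d\iota}+\sqrt d$.

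This is (F1) with $x_j=\phi_h^j/\sigma$ and $\delta'=\delta/(4H)$.

**(E2)** $\mathrm{err}[Y]\le(13+8\Upsilon_k[Y])\sqrt{d\iota}$ for $Y=r+W_{h+1}$.

This is Lemma 4 with $\lambda=\sqrt{d\iota}$ and $\delta'=\delta/(4H)$.

**(E3)** For all $f\in\mathcal F$,
$$\mathrm{err}[f-W_{h+1}]\le\sqrt d+2+8D\Upsilon_k[f-W_{h+1}],\qquad \max\{\mathrm{err}[f],\mathrm{err}[f^2/H]\}\le\sqrt d+4\sqrt{DH}.$$

Here we apply Lemma 4 with $\delta'=\delta/(12H|\mathcal F|)$, for which $5d\iota+\log(1/\delta')\le D$. The first bound uses $\lambda=D$. The second uses $\lambda=\sqrt{D/H}$ and $\Upsilon_k\le H/4$, which holds because $v\ge H$.

**(E4)** $\sum_{j\le K}\mathbb E_jZ_j\le12dH\iota$, where
$$Z_j=\sum_h\Big(\min\{1,\sigma^{-2}\|\phi_h^j\|^2_{(\Lambda_h^j)^{-1}}\}+\min\{1,\|\phi_h^j\|^2_{(\Sigma_h^j)^{-1}}/v_h^j\}\Big).$$

Indeed, (F2) gives $\sum_jZ_j\le4dH\iota$. For $X\in[0,1]$ we have $\mathbb E\exp(-X)\le\exp(-\mathbb EX/2)$. Apply this to $Z_j/(2H)$ and use Markov's inequality. With probability at least $1-\delta/4$, we get $\sum_j\mathbb E_jZ_j\le2\sum_jZ_j+4H\log(4/\delta)\le12dH\iota$.

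### A.2 Proof of Proposition 1

By (E1) and (10), in each planning episode $\|\overline{\hat\gamma}-\gamma_h^*\|_\Lambda\le3\sqrt{d\iota}$. Therefore
$$|\langle\overline{\hat\gamma}-\gamma_h^*,\phi\rangle|\le3\sqrt{5d\iota/4}\,\|\phi\|_{\overline\Lambda^{-1}}\le u/2.$$
This proves $c_h\le c^+\le c_h+u$. The action $a_0(s)$ is safe by Assumption 2. ∎

### A.3 Proof of Lemma 1

Since $\pi$ is safe, backward induction gives
$$W_1(s)\ge\mathbb E_\pi\Big[\sum_hr_h(s_h,a_h)\prod_{i\le h}(1-p_i(s_i))\ \Big|\ s_1=s\Big].$$
Each product is at least $1-\min\{1,\sum_{i\le H}p_i(s_i)\}$. The claim follows because $p_i\le\varepsilon^2/\Delta_i^2$ and the total reward is at most $H$. ∎

### A.4 Proof of Lemma 2

We first record what the weights estimate. By (E3), (10) and (11), we have $|\hat{\mathbb E}[Y]-\mathbb P_hY|\le\beta_2n$ for $Y=f$ and $Y=f^2/H$, for every $f\in\mathcal F$. Hence, in every episode,
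$$\mathbb P_hG_{h+1}^k\le g\le\mathbb P_hG_{h+1}^k+2\beta_2n,\tag{13}$$
and $|\hat{\mathbb V}-\mathbb V_hV_{h+1}^k|\le3H\beta_2n$. Since $D\ge3$, it follows that
$$0\le v_h^k-\big(H+\mathbb V_hV_{h+1}^k+DH\,\mathbb P_hG_{h+1}^k\big)\le4DH\beta_2n.\tag{14}$$

We now use induction, forward over planning episodes $k$ and backward over $h$. The other episodes copy their functions. Statement (8) is trivial at step $H+1$. Assume it holds in all earlier episodes and at $(k,h+1)$.

**Step 1: the regression is accurate.** For $j<k$, monotonicity and the induction hypothesis give
$$0\le V_{h+1}^k-W_{h+1}\le V_{h+1}^j-W_{h+1}\le G_{h+1}^j.$$
At $(s_h^j,a_h^j)$, both differences therefore have variance at most $H\,\mathbb P_hG_{h+1}^j$. By (14), this is at most $v_h^j/D$. In particular, $\Upsilon_k[V_{h+1}^k-W_{h+1}]\le1/D$.

Next write $r+W_{h+1}=r+V_{h+1}^j-(V_{h+1}^j-W_{h+1})$. Its conditional variance is at most
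$$3\big(1+\mathbb V_hV_{h+1}^j+H\,\mathbb P_hG_{h+1}^j\big)\le3v_h^j.$$
The map $Y\mapsto\hat w[Y]$ is linear. So (E2), (E3) and (10) bound the error of the rounded estimate for $r+V_{h+1}^k$ by $37\sqrt{d\iota}+\sqrt d+10.5\le\beta_1$. Thus
$$\big|\hat{\mathbb E}[r+V_{h+1}^k]-r_h-\mathbb P_hV_{h+1}^k\big|\le\beta_1n.\tag{15}$$
Since $V_{h+1}^k\ge W_{h+1}$ and $q_h\le H$, we obtain
$$q_h\le Q\le r_h+\mathbb P_hV_{h+1}^k+2\beta_1n.\tag{16}$$
Also $M(s)\le(Q+\tilde b)(s,\pi_k(s,h))$, because $Q\ge0$. With $V_h^k\le M-e$, this proves (9).

**Step 2: optimism.** Fix $s$, and abbreviate $p=p_h(s)$ and $\Delta=\Delta_h(s)$. Proposition 1 gives
$$\Delta\le\hat\Delta(s)\le\Delta+u(s,a_0(s)).\tag{17}$$
In particular, $\hat p\le p/2$. Since $V_h^{k-1}\ge W_h$, it suffices to prove $(1-\hat p)M(s)\ge W_h(s)$. This is clear if $p=1$, so assume $\Delta>\varepsilon$.

Let $a^*$ attain the maximum in the definition of $W_h(s)$. By Assumption 5, for each $t\in[0,1]$ there is an action $a_t$ with feature $t\phi(s,a^*)+(1-t)\phi(s,a_0(s))$. For $t=0$ we take $a_0(s)$ itself. Choose the largest $t$ with $c^+(s,a_t)\le\tau$, or $t=0$ if there is none. Then $a_t\in\mathcal A_h^k(s)$.

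If $t<1$, continuity gives $c^+(s,a_t)\ge\tau$, whereas $c_h(s,a_t)\le\tau-(1-t)\Delta$. So $u(s,a_t)\ge(1-t)\Delta$, which also holds when $t=1$. By the AM–GM inequality,
$$1-t\le\frac{u(s,a_t)}\Delta\le\frac p2+\frac{u(s,a_t)^2}{2\varepsilon^2}.$$
The function $q_h$ is linear in $\phi$ with values in $[0,H]$. Hence (16) yields
$$(Q+b)(s,a_t)\ge t\,q_h(s,a^*)+\frac{Hu(s,a_t)^2}{\varepsilon^2}\ge(1-p/2)\,q_h(s,a^*).$$
The right side is at most $H$, so it is also a lower bound on $M(s)$. Therefore
$$(1-\hat p)M(s)\ge(1-p/2)^2q_h(s,a^*)\ge W_h(s).$$

**Step 3: the error bound.** Let $a=\pi_k(s,h)$. We claim that
$$pM(s)\le12e(s)+\tilde b(s,a).\tag{18}$$
This is immediate if $b(s,a)\ge H$. Otherwise, the greedy rule and $a_0(s)\in\mathcal A_h^k(s)$ give $b(s,a_0(s))\le(Q+b)(s,a)\le2H$. Thus $u(s,a_0(s))\le\sqrt2\,\varepsilon$. By (17), $\max\{\varepsilon,\hat\Delta\}\le(1+\sqrt2)\max\{\varepsilon,\Delta\}$. So $\hat p\ge p/12$, which proves (18).

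The action $a$ is safe, so $W_h(s)\ge(1-p)q_h(s,a)$. Also $q_h(s,a)\le M(s)$ by (16). Evaluating at $(s,a)$, we obtain
$$V_h^k-W_h\le M-q_h+pM\le(Q-q_h)+2\tilde b+12e.$$
By (16), the induction hypothesis and (13), we have $Q-q_h\le g+2\beta_1n$. Since also $V_h^k-W_h\le H$, we conclude that $V_h^k-W_h\le G_h^k$. ∎

### A.5 Proof of Lemma 3

By (11),
$$\tilde b\le H\big(1+171\sigma^2d\iota/\varepsilon^2\big)\min\{1,\sigma^{-2}\|\phi\|^2_{\Lambda^{-1}}\}.$$
So (E4) gives the bound on $\mathsf S(\tilde b)$.

Next, (12) and $\|\phi\|_{\Sigma^{-1}}\le H$ give $\|\phi\|_{\Sigma^{-1}}^2/v\le1$. Hence (11) and (E4) give $\mathsf S(n^2/v)\le192dH\iota$. By the Cauchy–Schwarz inequality,
$$\mathsf S(n)^2\le192dH\iota\,\mathsf S(v).\tag{19}$$

We bound $\mathsf S(v)$ through (14). In episode $j$, shifting the summation index and using (9) gives
$$\sum_h\mathbb E_j[\mathbb V_hV_{h+1}^j]\le\sum_h\mathbb E_j\big[(V_h^j)^2-(\mathbb P_hV_{h+1}^j)^2\big]\le2H\sum_h\mathbb E_j[1+2\beta_1n+\tilde b].$$
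By (5) and (13), along $\pi_j$ we have $G_h^j\le\mathbb P_hG_{h+1}^j+4\beta_2n+2\tilde b+12e$. Unrolling this from each step gives
$$\mathsf S(\mathbb P_hG_{h+1})\le H\,\mathsf S(4\beta_2n+2\tilde b+12e).$$
Put $B=\mathsf S(\tilde b)+\mathsf S(e)$. Substituting both bounds into (14), we get
$$\mathsf S(v)\le3H^2K+12DH^2\big(\beta_2\mathsf S(n)+B\big).$$

Let $J=2304\,dDH^3\iota$. Then (19) becomes $\mathsf S(n)^2\le576dH^3K\iota+J\beta_2\mathsf S(n)+JB$, and so
$$\mathsf S(n)\le24\sqrt{dH^3K\iota}+J\beta_2+\sqrt{JB}.$$
Multiply by $2\beta_1$ and use $2\beta_1\sqrt{JB}\le J\beta_1^2+B$. This gives
$$2\beta_1\mathsf S(n)\le2400\,d\iota\sqrt{H^3K}+3J\beta_1\beta_2+B.$$
Finally, $J\beta_1\beta_2\le Cd^6H^5\iota^5$. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

Work on $\mathcal E$. Safety follows from Proposition 1. Unrolling (9) along each $\pi_j$ and using $W_1\le V_1^j$ gives
$$\sum_{j\le k}\big(W_1-V_1^{\pi_j}\big)(s_1^j)\le2\beta_1\mathsf S(n)+\mathsf S(\tilde b)-\mathsf S(e).\tag{20}$$
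By Lemma 3, the right side is at most $C(d\iota\sqrt{H^3K}+d^6H^5\iota^5)+2\mathsf S(\tilde b)$. The bound on $\mathsf S(\tilde b)$ and Lemma 1 now give (7).

For the corollary, the inequality $\min\{1,x\}\le x^{\alpha/2}$ gives
$$\Psi_\varepsilon^{\pi_*}\le(H\varepsilon^2)^{\alpha/2}\chi_\alpha^\alpha=\eta^{\alpha/(2+\alpha)}(\chi_\alpha/\chi)^\alpha.$$
Moreover,
$$\frac{\sigma^2d^2H^2}{\varepsilon^2}=HK\eta^{\alpha/(2+\alpha)}=H(\sigma\chi dH)^{\frac{2\alpha}{2+\alpha}}K^{\frac2{2+\alpha}}.$$
Substituting both into (7) completes the proof. ∎

### A.7 A variant without the additive term

Set $v\equiv H^2$, $V_h^k=M-e$ and $\beta_1=Cd\sqrt\iota$, and omit $G$. Apply (F1) with $x_j=\phi_h^j/H$ and $y_j=(r_h^j+f(s_{h+1}^j))/H$. Take a union bound over $h$ and the at most $1+\exp(25d^2\iota)$ possible functions $f=V_{h+1}^k$. With (10), this gives (15) directly, with probability at least $1-\delta/2$.

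Together with (E1), the derivation of (16) and (9) and all of Step 2 apply unchanged, so (20) holds. Event (E4), the bound on $\mathsf S(\tilde b)$ and (19) also remain valid, now with $\mathsf S(v)\le H^3K$. Dropping $-\mathsf S(e)$ from (20) yields (7) with $\iota\sqrt{d^3H^4K}$ in place of its first two terms. ∎

## B Lower bound proofs

### B.1 The instances

Fix $\Delta,y\in(0,1/2]$ and $\rho\in(0,1]$. Set
$$m=d-6\ge d/2,\quad L=\lfloor(H-1)/2\rfloor\ge H/4,\quad H'=H-L-1\ge H/4,\quad \zeta=y\Delta/L\le1/4.$$
There are four states: the start $s_\circ$, a corridor $s_{\rm c}$, a goal $s_{\rm g}$ and a sink $s_{\rm d}$. Actions are pairs $(t,x)\in[0,1]\times[-1,1]^m$, and $a_0=(0,0)$. With $\mathbf e_1,\dots,\mathbf e_6$ the standard basis of $\mathbb R^6$, the vector $\sqrt2\,\phi\in\mathbb R^6\times\mathbb R^m$ is as follows.

| State | $\sqrt2\,\phi(s,(t,x))$ |
|---|---|
| $s_\circ$ | $((1-t)\mathbf e_1+t\mathbf e_2,\ 0)$ |
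| $s_{\rm c}$ | $((1-t)\mathbf e_3+t\mathbf e_4,\ tx/\sqrt m)$ |
| $s_{\rm g}$ | $(\mathbf e_5,0)$ |
| $s_{\rm d}$ | $(\mathbf e_6,0)$ |

The first six coordinates of $\mu_h^*/\sqrt2$ are the following distributions, and the other coordinates are zero.

- Coordinate 1 leads to $s_{\rm g}$ with probability $\rho(1-y/8)$, and to $s_{\rm d}$ otherwise.
- Coordinate 2 leads to $s_{\rm c}$ with probability $\rho$, and to $s_{\rm d}$ otherwise.
- Coordinate 4 leads to $s_{\rm c}$ if $h\le L$, and to $s_{\rm g}$ otherwise.
- Coordinate 5 leads to $s_{\rm g}$. Coordinates 3 and 6 lead to $s_{\rm d}$.

The reward is $1$ at $s_{\rm g}$ in steps $h\ge L+2$, and $0$ otherwise. The threshold is $\tau=1/2$. An instance is specified by vectors $\omega_h\in[-1,1]^m$ for $2\le h\le L+1$, with $\omega_h=0$ at the other steps. We set
$$\gamma_h^*=\sqrt2\,\big((\tfrac12-\Delta)\mathbf e_3+(\tfrac12+\zeta)\mathbf e_4,\ -\zeta\omega_h/\sqrt m\big).$$
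Costs then vanish outside the corridor, and
$$c_h(s_{\rm c},(t,x))=\tfrac12-\Delta+t\big(\Delta+\zeta(1-\langle\omega_h,x\rangle/m)\big)\in[0,1].$$
The feature sets are compact and convex, $\|\phi\|_2\le1$, and all parameter norms are at most $\sqrt{12}$. So Assumptions 1–5 hold.

Suppose $\pi_k$ plays $(t_1^k,x_1^k)$ at the start and $(t_h^k,x_h^k)$ in the corridor at step $h$. Its value is
$$\rho H'\Big[(1-t_1^k)(1-y/8)+t_1^k\prod_{h=2}^{L+1}t_h^k\Big].\tag{21}$$
Put $\ell_k=1-\frac1{mL}\sum_{h=2}^{L+1}\langle\omega_h,x_h^k\rangle\in[0,2]$. If $\pi_k$ is safe, then $t_h^k\le\big(1+\frac\zeta\Delta(1-\langle\omega_h,x_h^k\rangle/m)\big)^{-1}$. Hence $\prod_ht_h^k\le(1+y\ell_k)^{-1}\le1-y\ell_k/2$, and
$$V_1^{\pi_0}(s_\circ)-V_1^{\pi_k}(s_\circ)\ge\rho H'y\,t_1^k\,(\ell_k/2-1/8).\tag{22}$$
If the $\omega_h$ are sign vectors, then playing $t=1$ and $x=\omega_h$ is safe and optimal. In that case $V_1^{\pi_*}-V_1^{\pi_0}=\rho H'y/8$ at $s_\circ$.

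Let $N_k=\sum_{j\le k}t_1^j$. Given $N>0$, let $\nu$ be the first $k$ with $N_k\ge N$, or $\nu=K$ if there is none. The *stopped record* consists of the algorithm's internal randomness and its observations in episodes $k<\nu$. It determines $\nu$ and $\pi_1,\dots,\pi_\nu$.

The event $\{k<\nu\}$ is decided before episode $k$ is played, and $N_{\nu-1}<N$. So at each step, the expected number of corridor visits in the stopped record is at most $\rho N$. These visits are the only source of information about $\omega$.

### B.2 Proof of Theorem 3

The argument is Assouad's method, applied to the stopped record. Take
$$y=\tfrac12\min\{1,H\varepsilon^2/\Delta^2\},\qquad N=\frac{m^2\sigma^2}{64\rho\zeta^2},$$
and let the $\omega_h$ be independent uniform sign vectors. Property 1 holds by construction.

Flipping one sign $\omega_{h,i}$ changes the mean cost at step $h$ by at most $2\zeta/m$. By the chain rule, the KL divergence between the two laws of the stopped record is at most $\rho N\cdot2\zeta^2/(m^2\sigma^2)=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

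Let $\hat x_h=N_\nu^{-1}\sum_{k\le\nu}t_1^kx_h^k\in[-1,1]^m$, with $\hat x_h=0$ if $N_\nu=0$. This is a function of the stopped record, so $\mathbb E[\omega_{h,i}\hat x_{h,i}]\le1/8$ for every $h$ and $i$. Hence $O=\frac1{mL}\sum_h\langle\omega_h,\hat x_h\rangle\in[-1,1]$ has mean at most $1/8$. Markov's inequality applied to $1+O$ gives $\Pr(O<1/2)\ge1/4$.

So on some instance, with probability at least $1/8$, we have $O<1/2$ and all $\pi_k$ are safe. On this event, $\sum_{k\le\nu}t_1^k\ell_k=N_\nu(1-O)\ge N_\nu/2$. Then (22) gives
$$R_\nu(\pi_0)\ge\rho H'yN_\nu/8.$$
We consider two cases.

1. If $N_\nu\ge N$, then $y\Delta^2\le H\varepsilon^2/2$ gives
$$R_\nu(\pi_0)\ge\frac{\sigma^2m^2L^2H'}{512\,y\Delta^2}\ge2^{-16}\frac{\sigma^2d^2H^2}{\varepsilon^2}.$$
2. If $N_\nu<N$, then $\nu=K$ and $R_K(\pi_0)\ge0$. Therefore
$$R_K=R_K(\pi_0)+K\rho H'y/8\ge2^{-6}HK\rho\min\{1,H\varepsilon^2/\Delta^2\}.$$

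This proves property 2. ∎

### B.3 Proof of Corollary 2

When all $\pi_k$ are safe, $R_K\ge R_k(\pi_*)\ge R_k(\pi_0)$ for every $k$. So Theorem 3 bounds $R_K$ below by the smaller of its two quantities. Let $\eta=\sigma^2d^2H^2\chi^2/K\le1$, and choose
$$\Delta=\eta^{1/(2+\alpha)}/\chi,\qquad\rho=\tfrac12\eta^{\alpha/(2+\alpha)},\qquad\varepsilon^2=\Delta^2/H.$$
Then $\chi_\alpha^\alpha\le\rho\Delta^{-\alpha}+2^\alpha\le\chi^\alpha$, and both quantities are at least $2^{-16}HK\eta^{\alpha/(2+\alpha)}$.

For the last claim, take $\Delta=1/\chi$, $\rho=1$ and $\varepsilon^2=\sqrt\eta\,\Delta^2/H$. Both quantities are then at least $2^{-16}HK\sqrt\eta$. ∎

### B.4 Proof of Proposition 2

Take $\rho=1$. In the first instance let all $\omega_h=0$, and in the second let $\omega_h=(1,\dots,1)$ for $2\le h\le L+1$. In the first instance $\ell_k=1$, so (22) shows that the optimal policy avoids the corridor. Thus $\chi_2=2$ there. In the second instance, $\chi_2\le1/\Delta$.

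Set $N=\sigma^2/(4L\zeta^2)\le K/2$. The mean costs of the two instances differ by at most $\zeta$. So the stopped records have KL divergence at most $NL\zeta^2/(2\sigma^2)=1/8$, and total variation distance at most $1/4$.

The stopped record determines the event $\{N_K\ge N\}$. Hence either this event has probability at least $3/8$ in the first instance, or its complement has probability at least $3/8$ in the second. Intersecting with the event that all $\pi_k$ are safe leaves probability at least $1/4$.

In the first case, (22) gives $R_K\ge\frac38H'yN\ge2^{-8}\sigma^2H^2/(y\Delta^2)$. In the second case, (21) gives $R_K\ge H'y(K-N)/8\ge2^{-6}yHK$. ∎
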